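# EXACT SIMULATION OF STOCHASTIC HEAT AND WAVE EQUATIONS WITH SMOOTH NONDEGENERATE MULTIPLICATIVE NOISE

Claude

*Autonomous unpublished manuscript*

We construct an algorithm that draws *exactly*, at finite expected cost, from any finite-dimensional distribution of the stochastic wave equation on the line, or the stochastic heat equation on an interval, with multiplicative space–time white noise. The coefficients must be bounded together with all their derivatives, and the diffusion coefficient must be bounded away from zero. They are accessed only through their values. Cost is counted in real arithmetic, with the free solution, the Green's function and certain of its integrals taken as known. The method applies more generally to systems with a causal kernel that is Hölder continuous in mean square.

**1. Introduction.** Exact simulation of diffusions usually rests on absolute continuity with respect to a Gaussian law, on the Markov property in a finite-dimensional state space, or on both. Neither is available for a stochastic partial differential equation (SPDE) such as

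$$\partial_tX=\partial_x^2X+b(X)+\sigma(X)\dot W \tag{1}$$

with nonconstant $\sigma$. The aim of this paper is to show that exact simulation at finite expected cost is nevertheless possible.

Let $\mathcal D=[0,T]\times[0,1]^\nu$, $\nu\ge0$, and write $t(z)$ for the time coordinate of $z\in\mathcal D$. Let $W$ be an $\mathbf R^m$-valued white noise on $\mathcal D$. We consider the $\mathbf R^d$-valued solution, in the sense of Walsh [21], of

$$X(z)=x_0(z)+\int_{\mathcal D}G(z,z')\{b(X(z'))\,dz'+\sigma(X(z'))\,W(dz')\}. \tag{2}$$

Here $x_0$ is deterministic and continuous, $b$ is $\mathbf R^m$-valued and $\sigma$ is an $m\times m$ matrix. The measurable $d\times m$ kernel $G$ is *causal*: it vanishes when $t(z')\ge t(z)$. The heat kernel gives (1), and the indicator of a light cone gives the wave equation.

Beskos and Roberts [4] simulate a class of scalar diffusions by revealing a Brownian candidate at finitely many random times. Their boundedness assumptions were relaxed in [3]. Blanchet and Zhang [7] reached multivariate diffusions that cannot be reduced to unit volatility, but at infinite expected cost. Blanchet, Jin and Liu [6] recently obtained finite expected cost for uniformly elliptic diffusions by concatenating short transitions. For an SPDE, such a concatenation would require an exact draw of an entire function at each step. Numerical work on (1) has concentrated on convergence rates; see [9, 10] and, for additive noise, [1]. In [19] the algorithm of [4] is used inside a discretization. We know of no earlier exact sampler for (1), or for the wave equation, with a general nonconstant $\sigma$.

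Our main result, Theorem 3, samples $(X(z))_{z\in\mathcal U}$ exactly and at finite expected cost for any finite set $\mathcal U\subset\mathcal D$. We assume that $b,\sigma\in C_b^\infty$, that $\sigma\sigma^\top$ is uniformly elliptic, and that $x_0$ and $G$ satisfy Hölder conditions. We also assume that they can be evaluated, along with certain integrals of $G$. There is no smallness condition on $T$ or on the oscillation of $\sigma$, and $G$ need not have any semigroup, scaling or smoothing property.

The construction has two parts. We first expand the density about a Gaussian law. Randomized expansions of this kind are known for diffusions [2, 11, 6], and related Fourier cascades appear in [16]. In our setting each term introduces a new coordinate of the field. We show that the series is dominated by the likelihood of a self-exciting point process running backward in time, which replaces the uniform points of [4]. This gives a bounded but signed estimator of the density. We then recenter the expansion so that, far in the tails, the estimator exceeds the density only by a small exponential factor. This second part is what makes the expected cost finite.

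Section 2 describes the form of rejection sampling that we need. Section 3 constructs the estimator, and Section 4 assembles the algorithm and bounds its cost. Section 5 checks the assumptions for particular equations, and Section 6 discusses limitations. The longer proofs are collected in the Appendix.

**2. Rejection sampling with a signed estimator.** An unbiased estimator of a positive number cannot in general be converted into a nonnegative one [13]. The conversion is possible if the estimator is bounded and a positive lower bound on its mean is known. The tool is a Bernoulli factory, as in [15, 7].

We use the following case of a theorem of Huber [12]. Suppose that a coin has unknown probability $\pi$ of heads, and that $2\pi\le1-\epsilon$ for a known $\epsilon\in(0,1)$. Then a coin with probability $2\pi$ can be simulated from an expected number of at most $19/\epsilon$ tosses, with a proportional amount of other work. We call this *doubling*.

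PROPOSITION 1. *Let $p$ and $\varphi$ be probability densities on $\mathbf R^\ell$, where $\varphi$ can be sampled at bounded cost. Suppose that for every $w$ we can compute numbers $p_\pm(w)$ and simulate a variable $Y_w$, at expected cost at most $c(w)\ge1$, such that*

$$0<p_-(w)\le p(w)=\mathrm E[Y_w],\qquad |Y_w|\le p_+(w)\le C_*\varphi(w). \tag{3}$$

*Then the following algorithm returns a draw from $p$. Its expected cost is at most a constant multiple of $C_*\int\varphi\,c\,p_+/p_-$.*

SIGNED REJECTION SAMPLING

1. DRAW $w\sim\varphi$. WITH PROBABILITY $1-p_+(w)/(C_*\varphi(w))$ RESTART.
2. FORM A COIN THAT SHOWS HEADS WITH PROBABILITY $(1-Y_w/p_+(w))/2$, USING A NEW $Y_w$ FOR EACH TOSS.
3. DOUBLE THIS COIN WITH $\epsilon=p_-(w)/(2p_+(w))$.
4. ON HEADS RESTART. ON TAILS OUTPUT $w$.

PROOF. The doubled coin shows tails with probability $p(w)/p_+(w)$. One pass therefore produces an output in $dw$ with probability $p(w)\,dw/C_*$. The cost bound follows from Wald's identity, applied first to the tosses and then to the passes. □

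**3. The estimator.** Let $H=L^2(\mathcal D;\mathbf R^m)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a tuple $g=(g_1,\ldots,g_L)$ in $H$ we write $\langle g,\psi\rangle=(\langle g_i,\psi\rangle)_i$, $\|g\|^2=\sum\|g_i\|^2$ and $\mathrm{Gram}(g)=(\langle g_i,g_j\rangle)_{ij}$. For $\zeta\in\mathbf C^L$ we write $\zeta\cdot g=\sum\zeta_ig_i$. Dot products of complex vectors are bilinear, while norms are Hermitian. We denote by $G_z$ the $d$-tuple of rows of $G(z,\cdot)$, and by $\varphi_\Sigma$ the density of $\mathcal N(0,\Sigma)$. Constants may always depend on $T,\nu,d,m$.

CONDITION 1. There are $K<\infty$ and $\alpha\in(0,1]$ such that $\|G_z\|\le K$ and $\|G_z-G_{z'}\|\le K|z-z'|^\alpha$ for all $z,z'$.

CONDITION 2. The functions $b$ and $\sigma$ are bounded together with all their derivatives, and $a=\sigma\sigma^\top$ is uniformly positive definite.

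After moving a constant factor from $(b,\sigma)$ to $G$, we assume that $a_*I\le a\le I$ with $a_*>0$. The family $\{G_z\}$ is compact, so its restrictions to short time intervals are uniformly small. Picard iteration then gives a unique solution of (2). Put

$$M(\psi)=\int_{\mathcal D}\psi(z)\cdot\{b(X(z))\,dz+\sigma(X(z))\,W(dz)\},\qquad\psi\in H, \tag{4}$$

so that $X(z)=x_0(z)+M(G_z)$. Let $e=(e_1,\ldots,e_\ell)$ be an orthonormal basis for the span of the entries of $G_z$, $z\in\mathcal U$. The required values of $X$ are a known affine function of $M(e)$, so it suffices to sample $M(e)$. The results of Sections 3.1 and 3.2 hold for any orthonormal tuple $e$.

3.1. *A series for the density.* We begin by writing a smooth function as an average of Gaussian convolutions, in a way that uses only its values.

LEMMA 1. *Let $r\ge2$ be an integer and $0<\tau\le1/2$. We can simulate, at bounded expected cost, a pair $(s,\Delta)$ with the following properties. The variable $s$ lies in $(0,\tau]$ and $\mathrm E[1/s]<\infty$. The operator $\Delta$ is a linear combination of boundedly many translations of $\mathbf R^d$. For $u\in C_b^\infty(\mathbf R^d)$ we have $\mathrm E[\varphi_{sI}*\Delta u]=u$ and*

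$$\|\Delta u-u\|_\infty\le C\tau\|u\|_{C^{8r}}\ \text{ if }s=\tau,\qquad \|\Delta u\|_\infty\le Cs^r\|u\|_{C^{8r}}\ \text{ if }s<\tau,$$

*where $C$ depends only on $d$ and $r$.*

The proof is in the Appendix. We always take $r=d+3\ell+5$.

To allow for the later recentering, we expand a weighted version of the law of $M(e)$. Fix the following data:

- an orthonormal tuple $f=(f_1,\ldots,f_N)$ in $H$, with $N\ge0$;
- a number $\varepsilon\in(0,1]$ and a bounded measurable function $F\ge0$ on $\mathbf R^N$;
- an element $k\in H$ and a measurable field of symmetric matrices $a_*I\le\bar a(z)\le I$.

Set $h=\bar a^{-1}k$. With $\xi\sim\mathcal N(0,I_N)$ independent of $W$, define

$$\mu(dw)=\mathrm E\big[e^{M(h)-\langle h,k\rangle/2}F(M(f)+\varepsilon\xi);\ M(e)\in dw\big]. \tag{5}$$

When $N=0$, $F=1$ and $k=0$, this is the law of $M(e)$. For $v\in\mathbf R^d$ and $x\in\mathbf C^m$ let

$$V(z,v,x)=\tfrac12x\cdot(a(v)-I)x+(x+\tfrac12h(z))\cdot(a(v)-\bar a(z))h(z)+b(v)\cdot(x+h(z)). \tag{6}$$

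A *configuration* consists of an integer $n\ge0$, points $z_1,\ldots,z_n$ with decreasing times, pairs $(s_j,\Delta_j)_{j\le n}$, and a vector

$$\zeta=(\zeta_e,\zeta_f,\zeta_1,\ldots,\zeta_n)\in\mathbf C^L,\qquad L=\ell+N+nd.$$

We integrate over configurations by summing over $n$, using Lebesgue measure for the points and for $\zeta$, and using the law in Lemma 1 for each pair. To a configuration we attach

$$g=(e,f,G_{z_1},\ldots,G_{z_n}),\qquad D=\mathrm{diag}(0_\ell,\varepsilon^2I_N,s_1I_d,\ldots,s_nI_d),$$

the positive definite matrix $\Sigma=\mathrm{Gram}(g)+D$, and

$$\chi=\zeta\cdot g,\qquad \mathcal E=\zeta^*\Sigma\zeta=\|\chi\|^2+\zeta^*D\zeta,\qquad y=\langle g,k+\operatorname{Re}\chi\rangle+D\operatorname{Re}\zeta. \tag{7}$$

Split $y$ into blocks in the same way as $\zeta$. Let $V_j$ be the value at $x_0(z_j)+y_j$ of the function $\Delta_jV(z_j,\cdot,\chi(z_j))$. Finally, put

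$$\mathcal I_w=\frac{\det\Sigma}{(2\pi)^L}\,e^{-\mathcal E/2}\,\kappa(y_e-w,\zeta_e)\,F(y_f)\prod_{j=1}^nV_j, \tag{8}$$

where $\kappa(x,\zeta_e)=\varepsilon^{-\ell}\mathbb I\{x\in[0,\varepsilon]^\ell\}\prod_{i\le\ell}(1+(\varepsilon-x_i)\zeta_{e,i})$.

THEOREM 1. *Assume Conditions 1 and 2, and let $\tau$ be sufficiently small in terms of $\ell$ and the bounds in Condition 2. Then $\mu$ has a continuously differentiable density. Its value at every $w$ is the absolutely convergent integral of $\mathcal I_w$ over all configurations.*

The proof is in the Appendix.

3.2. *A self-exciting proposal.* By causality, $\chi(z)$ involves only those points $z_j$ that are later than $z$. The product

$$e^{-\|\chi\|^2/2}\prod_j\tfrac12|\chi(z_j)|^2$$

is therefore the likelihood of a point process that runs backward in time with intensity $|\chi|^2/2$. This is a space–time relative of the quadratic Hawkes process of [5]. Ellipticity makes the first term of (6) smaller than this intensity by the factor $1-a_*$, and this geometric gain absorbs the growth of the determinant in (8).

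Put $q=1-a_*/4$ and fix $\theta\in(0,1)$ with $qe^{2\theta}\le(1-\theta)^{d+2}$. For $\delta\in(0,1]$, a measurable set $B\subseteq\mathcal D$ and a constant $C_0\ge1$, define

$$\Lambda(z)=\tfrac12|\chi(z)|^2+\lambda(z),\qquad \lambda(z)=C_0\{\delta^{-1}+(\delta+\mathbb I_B(z))|k(z)|^2\}. \tag{9}$$

Let $\varpi(\zeta_e)\propto(1+|\zeta_e|^2)^{-\ell-2}$, a Student density on $\mathbf C^\ell$ with finite variance.

BACKWARD PROPOSAL

1. DRAW $n$ WITH PROBABILITY $\theta(1-\theta)^n$, AND $n$ INDEPENDENT PAIRS $(s_j,\Delta_j)$.
2. DRAW $\zeta_e\sim\varpi$. FOR EVERY OTHER COORDINATE $i$ OF $\zeta$, DRAW ITS REAL AND IMAGINARY PARTS INDEPENDENTLY FROM $\mathcal N(0,1/((1-\theta)D_{ii}))$.
3. FROM TIME $T$ DOWN TO $0$, GENERATE POINTS $z_1,z_2,\ldots$ WITH INTENSITY $(1-\theta)\Lambda$, ADDING $\zeta_j\cdot G_{z_j}$ TO $\chi$ WHEN $z_j$ APPEARS.
4. REPORT FAILURE IF AN $(n+1)$TH POINT APPEARS OR FEWER THAN $n$ DO. OTHERWISE OUTPUT THE CONFIGURATION.

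The output has the strictly positive subprobability density

$$\mathcal P_B=\theta(1-\theta)^n\varpi(\zeta_e)\prod_{i>\ell}\frac{(1-\theta)D_{ii}}{2\pi}\;e^{-(1-\theta)(\mathcal E/2+\int\lambda)}\prod_{j=1}^n(1-\theta)\Lambda(z_j). \tag{10}$$

We say that $B$ *covers* a configuration if

$$|a(x_0(z_j)+\langle G_{z_j},k+\operatorname{Re}\chi\rangle)-\bar a(z_j)|\le\delta\qquad\text{whenever }z_j\notin B,$$

where matrices carry the operator norm. The set $\mathcal D$ covers every configuration.

PROPOSITION 2 (Bounded weights). *Assume Conditions 1 and 2. There is a choice of $C_0$, depending only on the bounds in Condition 2, with the following property. Let $\tau$ be sufficiently small in terms of these bounds, $\ell$ and $\delta$. Then every configuration covered by $B$ satisfies*

$$(1+|\zeta_e|)\frac{|\mathcal I_w|}{\mathcal P_B}\le\Big(\frac C\varepsilon\Big)^{C(N+1)}F(y_f)\,\mathbb I\{|y_e-w|\le\varepsilon\sqrt\ell\}\exp\Big\{-\frac{\theta\mathcal E}4+C_0\int(\delta+\mathbb I_B)|k|^2\Big\}. \tag{11}$$

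*The constant $C$ depends only on $\delta,\tau,\ell,K,\alpha$ and the bounds in Condition 2.*

Proposition 1 also calls for a lower bound on the density. For $k\in H$ define the action

$$J(k)=\tfrac12\int_{\mathcal D}k(z)\cdot a(x_0(z)+\langle G_z,k\rangle)^{-1}k(z)\,dz.$$

PROPOSITION 3 (Density bounds). *Under Conditions 1 and 2, the density $p$ of $M(e)$ satisfies*

$$p(w)+|\nabla p(w)|\le Ce^{-c|w|^2}. \tag{12}$$

*Moreover, for every $\eta>0$ there is $c_\eta>0$ such that*

$$p(\langle e,k\rangle)\ge c_\eta\exp\{-J(k)-\eta\|k\|^2\}\qquad\text{for all }k\in H. \tag{13}$$

*The constants do not depend on $x_0$. Those in (12) depend only on $\ell,K,\alpha$ and the bounds in Condition 2.*

Both propositions are proved in the Appendix. Gaussian lower bounds for the stochastic heat equation go back to [14]. We need (13) because an unspecified constant in the exponent would not give a finite cost.

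3.3. *Recentering in the tails.* With $k=0$, the bound (11) may decay much more slowly than $p(w)$. We therefore split $p(w)$ according to noisy observations of $M$, and expand each piece about its own $k$.

CONDITION 3. We have $|x_0(z)-x_0(z')|\le K|z-z'|^\alpha$ and $\|G_z-\Pi_iG_z\|\le K2^{-\alpha i}$. Here $\Pi_i$ averages over the cells obtained by cutting each side of $\mathcal D$ into $2^i$ equal parts.

CONDITION 4. At bounded expected cost we can evaluate $b$, $\sigma$, $x_0$ and $G$ at a point, compute $\int G(z,v)G(z',v)^\top dv$, integrate $G(z,\cdot)$ over a rectangle, and generate a Poisson process with intensity $|G(z,\cdot)|^2$.

The last three operations concern only the linear equation with additive noise. We also assign unit cost to arithmetic, comparisons, integer parts, exponentials, logarithms, and uniform and Gaussian draws.

Fix $w\in\mathbf R^\ell$ and $\delta\in(0,1]$. For a large constant $R_0$ put

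$$R=R_0+|w|,\qquad\varepsilon=R^{-2},\qquad\gamma=\frac{\alpha}{\nu+1},\qquad K_0=\Big(\frac8{\theta a_*}\Big)^{1/2}.$$

Choose a dyadic grid with $R^{O(1)}$ cells, and with averaging operator $\Pi$, such that

$$\|G_z-\hat G_z\|+|x_0(z)-\hat x_0(z)|+\|e-\Pi e\|\le\varepsilon\qquad\text{for all }z. \tag{14}$$

Here $\hat G_z=\Pi G_{[z]}$ and $\hat x_0(z)=x_0([z])$, where $[z]$ is the center of the cell containing $z$. Step functions will refer to this grid.

Consider the following observation procedure. To *read* a step function, orthonormalize it against the functions $f_1,\ldots,f_{i-1}$ obtained so far. If it lies in their span, do nothing. Otherwise call the result $f_i$ and record $M(f_i)+\varepsilon\xi_i$, rounded down to a multiple of $\varepsilon$. The *current estimate* is the linear combination of the $f_i$ whose coefficients are the recorded numbers.

OBSERVATION PROCEDURE

1. READ THE ENTRIES OF $\Pi e$, AND THOSE OF $\hat G_z$ FOR $z$ IN AN $R^{-1/(\nu+1)}$-NET OF $\mathcal D$ WITH $O(R)$ POINTS.
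2. LET $k$ BE THE CURRENT ESTIMATE.
3. WHILE SOME UNIT STEP FUNCTION $\psi$, ORTHOGONAL TO ALL THE $f_i$, HAS $\int|k(z)|^2|\langle\hat G_z,\psi\rangle|^2dz>R^{-\gamma}$, READ IT. THEN LET $k'$ BE THE CURRENT ESTIMATE AND $\mathcal V$ THE SPAN OF THE $f_i$.
4. SET $\bar a(z)=a(\hat x_0(z)+\langle\hat G_z,k'\rangle)$ AND READ $h=\bar a^{-1}k$. LET $k''$ BE THE CURRENT ESTIMATE.
5. IF $\|k''-k\|\le\delta R$ STOP. OTHERWISE RETURN TO 2.

The function $\psi$ in step 3 is found by a fixed rule, using symmetric Gaussian elimination. The procedure also stops, with an *overflow*, as soon as the current estimate has norm greater than $K_0R$. All values of a given reading that cause an overflow count as a single outcome. Step 5 is an energy increment argument of the kind used in [8].

We never carry out these observations. Instead we enumerate the finite tree of their possible outcomes. Each leaf specifies a tuple $f$ and a set $A\subseteq\mathbf R^N$, and the events $\{M(f)+\varepsilon\xi\in A\}$ partition the probability space. Call a leaf *regular* if it has no overflow and $|\langle e,k''\rangle-w|\le R^{-1/2}$.

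We give every leaf data for (5), and a list of sets $B$. For a leaf that is not regular, we use $0$ in place of $k$, together with $\bar a=I$, $F=\mathbb I_A$ and the list consisting of $\mathcal D$ alone.

For a regular leaf we use the final $k$ and $\bar a$. With $\hat h=\langle f,h\rangle$, we take

$$F(y)=\mathbb I_A(y+\varepsilon^2\hat h)\exp\{\tfrac12\langle h,k\rangle-\hat h\cdot y-\tfrac12\varepsilon^2|\hat h|^2\}. \tag{15}$$

To form its list, set $\varrho=(K+2)R^{-\gamma}$ and $\beta=R^{-\gamma/8}$. Let $\mathcal G$ be the finite set of components orthogonal to $\mathcal V$ of the entries of $\pm\hat G_z$, $z\in\mathcal D$. Consider every sum $\psi'$ of at most $R^{2-\gamma}$ elements of $\beta\varrho^{-2}\mathcal G$, with repetitions allowed, such that $\|\psi'\|\le2R^{1+\gamma/4}$. List the sets

$$B(\psi')=\{z:|\langle\hat G_z,\psi'\rangle|>\beta\},$$

and put $\mathcal D$ at the end.

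ESTIMATOR $Y_w$

1. CHOOSE A LEAF UNIFORMLY, AND THEN AN ENTRY $B$ UNIFORMLY FROM ITS LIST.
2. RUN THE BACKWARD PROPOSAL.
3. IF IT FAILS, OR IF $B$ IS NOT THE FIRST ENTRY THAT COVERS THE CONFIGURATION, OUTPUT $0$.
4. OTHERWISE OUTPUT (NUMBER OF LEAVES) $\times$ (LENGTH OF THE LIST) $\times\operatorname{Re}\mathcal I_w/\mathcal P_B$.

Let $J_*$ be the minimum of $R^2/(2a_*)$ and of the numbers $\langle h,k\rangle/2$ over the regular leaves.

THEOREM 2. *Assume Conditions 1–4. There is a constant $C_1$, independent of $\delta$, such that the following holds when $\tau$ is sufficiently small and then $R_0$ is sufficiently large, both depending on $\delta$. For every $w$ we have $\mathrm E[Y_w]=p(w)$ and*

$$|Y_w|\le e^{-J_*+C_1\delta R^2},\qquad p(w)\ge e^{-J_*-C_1\delta R^2},\qquad J_*\ge\tfrac12(|w|-1)_+^2. \tag{16}$$

*The expected cost of computing $J_*$ and simulating $Y_w$ is $e^{o(R^2)}$ as $R\to\infty$, and is bounded for bounded $w$.*

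The proof is in the Appendix.

**4. Efficiency of the algorithm.** Choose $\delta$ with $C_1\delta\le1/32$. Our algorithm is signed rejection sampling with

$$\varphi=\varphi_{2I},\qquad p_\pm(w)=\exp\{-J_*\pm C_1\delta R^2\}$$

and the estimator $Y_w$. From an accepted $w$ it returns $x_0(z)+\langle G_z,w\cdot e\rangle$, $z\in\mathcal U$.

THEOREM 3. *Assume Conditions 1–4. For every finite $\mathcal U\subset\mathcal D$, the algorithm returns a vector with exactly the law of $(X(z))_{z\in\mathcal U}$, and its expected cost is finite. Its tuning constants and its cost bound depend only on $G$, $\mathcal U$ and the bounds in the conditions.*

PROOF. We have $R^2\le2R_0^2+2|w|^2$. By (16),

$$p_+(w)\le C\exp\{-\tfrac12(|w|-1)_+^2+\tfrac1{16}|w|^2\}\le C_*\varphi_{2I}(w)$$

for a suitable $C_*$, so (3) holds. Also $p_+/p_-\le Ce^{|w|^2/8}$. Proposition 1 gives exactness and bounds the expected cost by

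$$C\int\exp\{-\tfrac14|w|^2+\tfrac18|w|^2+o(|w|^2)\}\,dw<\infty.\qquad\square$$

A useful feature of [4] is that an accepted skeleton can be enlarged afterward. This survives here for finitely many additional points, although the coefficients have to be consulted again.

PROPOSITION 4. *Assume Conditions 1–4, and let $\mathcal U'$ be another deterministic finite set. A draw of $(X(z))_{z\in\mathcal U}$ can be extended to an exact draw on $\mathcal U\cup\mathcal U'$. The expected additional cost, averaged over the first draw, is finite.*

PROOF. Extend $e$ to a basis $(e,e')$ for the larger set. Let $\bar p(w,w')\le C_*\varphi_{2I}(w)\varphi_{2I}(w')$ be the joint density. Given $M(e)=w$, run the algorithm for $\bar p$ with $w$ held fixed. A pass succeeds with probability $p(w)/(C_*\varphi_{2I}(w))$, and the output has density $\bar p(w,\cdot)/p(w)$. When we average the cost against $p(w)\,dw$, the factor $p(w)$ cancels. What remains is the finite integral in the proof of Theorem 3, for $\mathcal U\cup\mathcal U'$. □

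**5. Applying the algorithm.** Suppose that, for each $\epsilon\in(0,1)$, the kernel $G$ is within $\epsilon$, in the norm $\sup_z\|G_z\|$, of a function on $\mathcal D^2$ whose Lipschitz constant is at most polynomial in $1/\epsilon$. Optimizing over $\epsilon$ then gives the requirements on $G$ in Conditions 1 and 3. In the examples below we assume Condition 2, and that $x_0$ is Hölder continuous and can be evaluated.

*The wave equation.* For

$$\partial_t^2X=\partial_x^2X+b(X)+\sigma(X)\dot W,\qquad x\in\mathbf R,$$

the kernel is $\frac12\mathbb I\{|x-x'|<t-t'\}$. The solution on $\mathcal U$ depends only on the backward light cones of its points. We may therefore restrict to a rectangle containing these cones, and rescale. Smoothing the edge of the cone verifies the approximation property. The integrals in Condition 4 are areas of polygons, and the Poisson process is uniform on a polygon. Theorem 3 applies, and all operations on the kernel are elementary.

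*The heat equation.* Consider (1) on $[0,1]$ with Dirichlet, Neumann or periodic boundary conditions. A smooth cutoff of the kernel at $t-t'\approx\epsilon$ changes it by $O(\epsilon^{1/4})$ and leaves a Lipschitz constant $O(\epsilon^{-3/2})$. The Poisson process is obtained by thinning from the Gaussian upper bound on the kernel. The kernel and its integrals are series given by the method of images. They are fixed special functions, independent of $b$ and $\sigma$. Theorem 3 applies when their evaluation is counted as one operation.

*Equations with memory.* When $\nu=0$, the kernels $\mathbb I\{t'<t-c\}$, $c\ge0$, give equations with finitely many delays in both coefficients. Power kernels give Volterra equations. The approximation property is again obtained by smoothing, so Theorem 3 applies under Condition 4.

**6. Extensions and conclusions.** We have shown that state-dependent noise in infinite dimensions does not prevent exact simulation at finite expected cost, provided the coefficients are smooth, bounded and uniformly elliptic. From the dynamics we use only causality and a quantitative form of compactness of the kernel.

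The result concerns feasibility. Our constants are large, we have not implemented the algorithm, and we do not obtain the linear dependence on the horizon known for diffusions [4, 6]. The output is a finite set of values and does not determine the extremes of the field.

The proof uses finitely many derivatives of the coefficients, but their number grows with $\ell$. We do not know whether Lipschitz coefficients suffice. Degenerate or unbounded coefficients, such as $\sigma(x)=x$, are also outside the argument, as is the heat equation on the whole line.

## APPENDIX

PROOF OF LEMMA 1. Let $\mathcal L_su=u-\varphi_{sI}*u$, so that $\mathcal L_{2s}=\mathcal L_s(2-\mathcal L_s)$. Define polynomials $\pi_0,\pi_1$ by

$$(1-x)\pi_0(x)=1-x^{2r},\qquad(1-x)\pi_1(x)=x^{2r}\{(2-x)^{2r}-1\}.$$

Then $\pi_0(0)=1$, the polynomial $\pi_1$ is divisible by $x^{2r}$, and both have degree less than $4r$. Telescoping $\mathcal L_s^{2r}u$ along $s=2^{-i}\tau$ gives

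$$u=\varphi_{\tau I}*\pi_0(\mathcal L_\tau)u+\sum_{s=2^{-i}\tau,\ i\ge1}\varphi_{sI}*\pi_1(\mathcal L_s)u.$$

Let $U$ have density $|x|^2\varphi_I(x)/d$. Its direction is uniform, and its length is that of a standard Gaussian vector in $\mathbf R^{d+2}$. The operator

$$\mathcal L_{s,U}u(v)=\frac d{2|U|^2}\{2u(v)-u(v+\sqrt sU)-u(v-\sqrt sU)\}$$

has mean $\mathcal L_s$. For every $U\ne0$ it satisfies $\|\mathcal L_{s,U}u\|_{C^j}\le Cs\|u\|_{C^{j+2}}$.

Give each value $s=2^{-i}\tau$, $i\ge1$, the probability $s^r$, and give $s=\tau$ the remaining probability $1-O(\tau^r)$. In the corresponding polynomial, replace each power $\mathcal L_s^j$ by a product of $j$ independent copies of $\mathcal L_{s,U}$. Divide by the probability of $s$ to obtain $\Delta$. All the stated properties follow. □

PROOF OF PROPOSITION 2. *The determinant.* Let $\Gamma=\mathrm{Gram}(G_{z_1},\ldots,G_{z_n})$. We first show that

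$$\det(I+\Gamma/\tau)\le Ce^{\theta n}, \tag{17}$$

uniformly in the points. Bounds of this type are known as information gain bounds [18].

By Condition 1 there is a subspace of $H$, of dimension bounded independently of $n$, from which every $G_z$ has squared distance at most $\theta\tau/2$. Projecting on this subspace and on its complement gives $\Gamma=\Gamma'+\Gamma''$. Both matrices are positive semidefinite, $\Gamma'$ has bounded rank and norm at most $K^2n$, and $\operatorname{tr}\Gamma''\le n\theta\tau/2$. Hence

$$\det(I+\Gamma/\tau)\le\det(I+\Gamma'/\tau)\,e^{\operatorname{tr}\Gamma''/\tau}\le(1+K^2n/\tau)^Ce^{\theta n/2},$$

which proves (17). Fischer's inequality and $s_j\le\tau$ now give $\det\Sigma\le C2^N\tau^{nd}e^{\theta n}$.

*The factors $V_j$.* Since $|a-I|\le1-a_*$ and $|a-\bar a|\le1$, Young's inequality gives

$$|V(z,v,x)|\le\tfrac12(1-\tfrac12a_*)|x|^2+C'\{\delta^{-1}+(\delta+|a(v)-\bar a(z)|)|k(z)|^2\}.$$

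Here $C'$ depends only on the bounds in Condition 2. We can therefore choose $C_0$ so that $|V(z,v,\chi(z))|\le(1-a_*/2)\Lambda(z)$ whenever

$$|a(v)-\bar a(z)|\le(1+\operatorname{Lip}a)\delta+\mathbb I_B(z).$$

In all cases, the $C^{8r}$ norm of $V(z,\cdot,\chi(z))$ is at most $C''\Lambda(z)/\delta$, with $C''$ independent of $\tau$ and $\delta$. We claim that, for small $\tau$,

$$\rho_j:=\Big(\frac\tau{s_j}\Big)^de^{-\theta s_j|\zeta_j|^2/4}\frac{|V_j|}{\Lambda(z_j)}\le q,\qquad\rho_j(1+|\zeta_j|)^{3\ell+5}\le C. \tag{18}$$

There are three cases for the first inequality. In each we use Lemma 1, enlarging $C''$ if necessary.

- If $s_j<\tau$, then $\rho_j\le C''\tau^ds_j^{r-d}/\delta\le C''\tau^r/\delta$.
- If $s_j=\tau$ and $\tau|\zeta_j|>\delta$, then $\rho_j\le C''\delta^{-1}e^{-\theta\delta^2/(4\tau)}$.
- If $s_j=\tau$ and $\tau|\zeta_j|\le\delta$, then (7) and the covering assumption show that the choice of $C_0$ applies at $v=x_0(z_j)+y_j$. Thus $\rho_j\le1-a_*/2+C''\tau/\delta$.

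Each bound is at most $q$ for small $\tau$. The second inequality in (18) follows from $r-d=3\ell+5$ and the bound $(1+x)^ie^{-\theta sx^2/4}\le Cs^{-i/2}$ for $x\ge0$.

When $B=\mathcal D$, the first and third arguments work at every $v$. For later use we record that, in this case,

$$\|\Delta_jV(z_j,\cdot,\chi(z_j))\|_\infty\le q(s_j/\tau)^d\Lambda(z_j). \tag{19}$$

*The ratio.* Divide (8) by (10) and use the determinant bound. This gives

$$\frac{|\mathcal I_w|}{\mathcal P_B}\le C\Big(\frac C{\varepsilon^2}\Big)^N\frac{|\kappa|F(y_f)}{\varpi(\zeta_e)}\,e^{-\theta\mathcal E/4+\int\lambda}\,e^{-\theta(\|\chi\|^2+\varepsilon^2|\zeta_f|^2)/4}\prod_{j=1}^n\frac{e^\theta\rho_j}{(1-\theta)^{d+2}}.$$

Each factor in the product is at most $e^{-\theta}$. Also $(1+|\zeta_e|)|\kappa|/\varpi\le C\varepsilon^{-\ell}(1+|\zeta_e|)^{3\ell+5}$. Since $e$ and $f$ are each orthonormal,

$$1+|\zeta_e|\le C(1+n)(1+\|\chi\|+|\zeta_f|)(1+\max_j|\zeta_j|).$$

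Raise this inequality to the power $3\ell+5$. The power of $1+n$ is absorbed by the geometric decay of the product. The next factor is absorbed by the second exponential, at the price of a fixed power of $1/\varepsilon$. The last is absorbed by applying the second inequality in (18) to a single index $j$. This proves (11). □

PROOF OF THEOREM 1. We take $B=\mathcal D$ and $\delta=1$ throughout. As in [20], we follow the part of each stochastic integral that is known at time $t$.

*One step of the expansion.* Consider any tuple $g$ and any positive definite diagonal matrix $D$. Let $Q(y,\zeta)$ be a polynomial in $\zeta$ whose coefficients are bounded measurable functions of $y$. Write $g^{\le t}$ and $g^{>t}$ for restrictions in time, and set $\Sigma_t=\mathrm{Gram}(g^{>t})+D$. Define

$$\begin{aligned}\Phi_Q(t,x)&=\int Q(y,\nabla_x)\,\varphi_{\Sigma_t}(y-x-\langle g^{>t},k\rangle)\,dy\\&=\int Q(x+\langle g^{>t},k\rangle+\Sigma_t\operatorname{Re}\zeta,\ \zeta)\,\frac{\det\Sigma_t}{(2\pi)^L}e^{-\zeta^*\Sigma_t\zeta/2}\,d\zeta.\end{aligned} \tag{20}$$

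To obtain the second line, differentiate at $v=0$ the identity

$$\varphi_\Sigma(y-v)=\varphi_\Sigma(y)\,\mathrm E\,e^{v\cdot(\Sigma^{-1}y+iU)},\qquad U\sim\mathcal N(0,\Sigma^{-1}).$$

The function $\Phi_Q$ is absolutely continuous in $t$ and has bounded derivatives of every order in $x$.

Let $Z_t=\exp\{M(h^{\le t})-\langle h^{\le t},k\rangle/2\}$, which has moments of all orders, and put

$$\Psi_Q(t)=\mathrm E[Z_t\Phi_Q(t,M(g^{\le t}))].$$

Write $\partial_z=\sum_ig_i(z)\partial_{x_i}$. In Itô's formula, the time derivative of $\Phi_Q$ contributes the operator $-k\cdot\partial_z-\frac12\partial_z\cdot\partial_z$ at the point $z$. The remaining drift terms contribute

$$b\cdot(h+\partial_z)+\tfrac12(h+\partial_z)\cdot a(h+\partial_z)-\tfrac12h\cdot k.$$

Since $k=\bar ah$, the sum of the two is $V(z,X(z),\partial_z)$.

Now apply Lemma 1 to the second argument of $V$, at $X(z)=x_0(z)+M(G_z)$. Enlarge $g$ to $(g,G_z)$ and $D$ to $\mathrm{diag}(D,sI)$. With $y'$ denoting the new coordinates, let

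$$Q'=Q\times[\Delta V(z,\cdot,\zeta\cdot g(z))](x_0(z)+y').$$

Causality implies that, at time $t(z)$, the new block of $M(g^{\le t})$ equals $M(G_z)$, and the enlarged covariance is $\mathrm{diag}(\Sigma_{t(z)},sI)$. Hence

$$\Psi_Q(t)=\Phi_Q(0,0)+\int_{t(z)<t}\mathrm E_{(s,\Delta)}\Psi_{Q'}(t(z))\,dz. \tag{21}$$

*The remainder.* Fix $u\in\mathbf R^\ell$. Start with $g=(e,f)$, $D=\mathrm{diag}(I,\varepsilon^2I)$ and $Q_0=e^{iu\cdot y_e+|u|^2/2}F(y_f)$. Then $\Psi_{Q_0}(T)=\int e^{iu\cdot w}\mu(dw)$.

After $n$ iterations of (21), the remainder is the integral of $\Psi_{Q_n}(t(z_n))$ over the points and the pairs, where $Q_n=Q_0\prod_{j\le n}V_j$. By (17),

$$\det\Sigma_t\prod_j(s_j/\tau)^d\le Ce^{\theta n}\det D.$$

In this paragraph $C$ may depend on all the fixed data. By (19) and (20), the remainder is at most

$$C(qe^\theta)^n\,\mathrm E_{(s_j,\Delta_j)}\int\frac{\det D}{(2\pi)^L}e^{-\zeta^*D\zeta/2}\left[\int\exp\Big\{-\int_{t(z)>t(z_n)}\Lambda\Big\}\prod_{j=1}^n\Lambda(z_j)\,dz_j\right]d\zeta.$$

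The bracket is the probability that a backward point process with intensity $\Lambda$ has an $n$th point, so it is at most one. The Gaussian factor integrates to one. Since $qe^\theta<1$, the remainder tends to zero. The same bound justifies the changes in the order of integration. Thus the Fourier transform of $\mu$ is the sum over $n$ of the integrals of $\Phi_{Q_n}(0,0)$.

*Passage to the density.* Fix $n$, the points and the pairs, and let $\Sigma$ be as in Section 3.1. Let $\pi(w)$ be the integral, over all coordinates of $y$ other than $y_e=w$, of

$$F(y_f)\Big[\prod_jV_j\Big]_{\zeta=-\nabla}\varphi_\Sigma(y-\langle g,k\rangle),$$

where the derivatives act only on $\varphi_\Sigma$. The density $\varphi_{\Sigma_0}$ is the convolution of $\varphi_\Sigma$ with a standard Gaussian in $y_e$. Therefore $\Phi_{Q_n}(0,0)=\int e^{iu\cdot w}\pi(w)\,dw$.

Apply in each coordinate the elementary identity

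$$\pi(w)=\varepsilon^{-1}\int_0^\varepsilon\{\pi(w+x)-(\varepsilon-x)\pi'(w+x)\}\,dx,$$

and then use (20). We obtain $\pi(w)=\int\mathcal I_w\,d\zeta$ and, in the same way, $\nabla\pi(w)=-\int\zeta_e\mathcal I_w\,d\zeta$.

Now $|y_e|\le\|k\|+\sqrt{\mathcal E}$, and $\mathcal P_{\mathcal D}$ has mass at most one. Proposition 2 therefore bounds the integral of $(1+|\zeta_e|)|\mathcal I_w|$ over all configurations by $Ce^{-c|w|^2}$. It also dominates the integrand by a multiple of $\mathcal P_{\mathcal D}$, uniformly in $w$. Fubini's theorem, uniqueness of Fourier transforms and dominated convergence complete the proof. □

PROOF OF PROPOSITION 3. The last paragraph gives (12) on taking $N=0$, $F=1$, $k=0$ and $\varepsilon=1$. That argument applies to any predictable solution of (2), in any filtration for which $W$ is a white noise.

For (13), put $w=\langle e,k\rangle$ and $\bar x(z)=x_0(z)+\langle G_z,k\rangle$. We may assume $\eta\le1$. We shall change measure so that $X$ stays close to $\bar x$. No constant below depends on $k$ or $x_0$.

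*A feedback drift.* Take a dyadic grid, to be chosen later. On each cell, let $S\psi$ be the average of $\psi$ over the next cell in time, and let it be zero on the last time layer. The operator $S$ is nilpotent, has norm at most one and preserves causality of kernels. It tends strongly to $I$ as the grid is refined. By compactness,

$$\epsilon_0:=\sup_z\|G_z-SG_z\|\longrightarrow0.$$

Let $S'=S+S^2+\cdots$, and define a random element $\vartheta$ of $H$ by

$$\langle\psi,\vartheta\rangle=\langle(I+S')\psi,k\rangle-M(S'\psi).$$

On each time layer, $\vartheta$ is determined by the earlier layers. Novikov's condition thus holds conditionally, one layer at a time. Put

$$\mathcal M=\int\sigma(X)^{-1}\vartheta\cdot dW,\qquad\mathcal A=\int\vartheta\cdot a(X)^{-1}\vartheta\,dz,\qquad d\mathrm P_\omega=e^{\omega\mathcal M-\omega^2\mathcal A/2}\,d\mathrm P.$$

Under the probability $\mathrm P_\omega$, the functional $M_\omega(\psi)=M(\psi)-\omega\langle\psi,\vartheta\rangle$ has the form (4) with a new white noise. With $S_\omega=(I+\omega S')^{-1}$, which is a polynomial in $S$, we have

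$$M(\psi)=M_\omega(S_\omega\psi)+\omega\langle(I+S')S_\omega\psi,k\rangle.$$

So $X$ solves an equation of type (2) with kernel $S_\omega G_z$ and a different $x_0$. As $S_\omega$ is invertible, (12) shows that the density of $M(e)$ under $\mathrm P_\omega$ is bounded uniformly in $k$. For $\omega=1$ we have $S_1=I-S$, and

$$M(\psi)=\langle\psi,k\rangle+M_1(\psi-S\psi),\qquad\langle\psi,\vartheta-k\rangle=-M_1(S\psi). \tag{22}$$

*The law under $\mathrm P_1$.* Let $\tilde e$ be an orthonormal basis for the span of $(I-S)e$, and put $U=M_1(\tilde e)$. Then $M(e)-w$ is an invertible linear image of $U$, through a matrix that does not depend on $k$. The kernel $(I-S)G_z$ satisfies Condition 1 with constant $2K$. By (12), the density of $U$ is Lipschitz uniformly in the grid.

By (22), $\mathrm E_1|X(z)-\bar x(z)|^2\le C\epsilon_0^2$. Replacing $X$ by $\bar x$ in the integral that defines $U$ therefore changes $U$ by $O(\epsilon_0)$ in $L^2$. The result is a Gaussian vector with bounded mean and with covariance between $a_*I$ and $I$. Test both laws against a fixed narrow Lipschitz bump at the origin. This shows that, for small $\epsilon_0$, the density of $U$ at zero is at least some $2c>0$ that is independent of the grid.

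Let $O$ be a sufficiently small ball about zero, so that $\mathrm P_1[U\in O]\ge c|O|$. Apply (12) to $\tilde e$ together with one further orthonormal function. For every $\psi\in H$ this gives

$$\mathrm E_1[M_1(\psi)^2\mid U\in O]\le C\|\psi\|^2,$$

again uniformly in the grid. Moreover,

$$\mathcal A\le2J(k)+\eta\|k\|^2+C\int|k|^2|X-\bar x|\,dz+C_\eta\|\vartheta-k\|^2.$$

Given $U\in O$, the integral term has mean at most $C\epsilon_0\|k\|^2$. By (22), $\|\vartheta-k\|^2$ is a sum over the cells of terms $M_1(\psi)^2$ with $\|\psi\|\le1$. Its conditional mean is thus bounded by a constant depending on the grid.

Now fix a sufficiently fine grid. By Markov's inequality, there is $C'$ such that the event

$$E=\{U\in O,\ \mathcal A\le\mathcal A_*\},\qquad\mathcal A_*=2J(k)+2\eta\|k\|^2+C',$$

satisfies $\mathrm P_1[E]\ge c|O|/2$.

*Return to $\mathrm P$.* Take $\omega=1+\eta$. Since $d\mathrm P_1/d\mathrm P=(d\mathrm P_\omega/d\mathrm P)^{1/\omega}e^{\eta\mathcal A/2}$, Hölder's inequality gives

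$$\tfrac12c|O|\le e^{\eta\mathcal A_*/2}\,\mathrm P_\omega[U\in O]^{1/\omega}\,\mathrm P[U\in O]^{\eta/\omega}.$$

Use $\mathrm P_\omega[U\in O]\le C|O|$, divide by $|O|$ and let $O$ shrink to zero. We obtain $p(w)\ge c'e^{-(1+\eta)\mathcal A_*/2}$. Since $J(k)\le\|k\|^2/(2a_*)$, this is (13) with a fixed multiple of $\eta$ in place of $\eta$. □

PROOF OF THEOREM 2. The symbols $O$ and $o$ refer to $R\to\infty$ with $\delta$ and $\tau$ fixed. They are uniform in $|w|\le R$ and in the leaf. Since $R\ge R_0$, any $o(R^2)$ term can be made smaller than $\delta R^2$. Constants denoted by $C$ in this proof do not depend on $\delta$.

*Size and cost.* Successive increments of the estimate are orthogonal, so steps 2–5 are performed at most $K_0^2/\delta^2+1$ times. After step 1, every $\hat G_z$ is within $\varrho$ of the span of the $f_i$. The quadratic form in step 3, restricted to the orthogonal complement of this span, therefore has trace at most $\varrho^2K_0^2R^2$. Each reading in step 3 lowers this trace by more than $R^{-\gamma}$. Consequently

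$$N=O(R^{2-\gamma}).$$

Each reading has $O(R^3)$ outcomes, and $\mathcal G$ has $R^{O(1)}$ elements. The number of leaves, the lengths of the lists, the work of constructing them and the prefactor in (11) are thus all $\exp\{O(R^{2-\gamma}\log R)\}=e^{o(R^2)}$.

The backward proposal is implemented by thinning. We have $|\chi(z)|^2\le|\zeta|^2\sum_i|g_i(z)|^2$, where the sum runs over the functions present so far. Also $|e(\cdot)|^2\le C\sum_{z\in\mathcal U}|G(z,\cdot)|^2$, while $f$ and $\lambda$ are step functions. Condition 4 therefore supplies a dominating Poisson process. We generate a new one after each accepted point, at most $n+1$ times in all. Given $n$, the mean of $|\zeta|^2$ is $O(1+N\varepsilon^{-2}+n)$, and $n$ is geometric. Generating a configuration and evaluating $\mathcal I_w/\mathcal P_B$ has expected cost $R^{O(1)}$. Scanning the list costs $e^{o(R^2)}$ in expectation.

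*Unbiasedness.* On a regular leaf $h$ lies in the span of $f$, so $M(h)=\hat h\cdot M(f)$. Completing the square in (15) gives

$$e^{M(h)-\langle h,k\rangle/2}\,\mathrm E[F(M(f)+\varepsilon\xi)\mid W]=\mathrm P[M(f)+\varepsilon\xi\in A\mid W].$$

The same identity is trivial on the other leaves. The measures (5) of the leaves thus add up to the law of $M(e)$. Their densities are continuous, so they add up to $p(w)$ at every $w$. Each configuration has exactly one first covering entry. Theorem 1 now gives $\mathrm E[Y_w]=p(w)$.

*Leaves that are not regular.* From now on we consider only configurations with $\mathcal I_w\ne0$. On an overflow leaf, $y_f\in A$ implies

$$K_0R-\varepsilon\sqrt N\le|y_f|\le(1+\varepsilon)\sqrt{\mathcal E}.$$

Hence $\mathcal E\ge K_0^2R^2/4$.

On any other leaf, $A$ is a cube of side $\varepsilon$ with corner $\langle f,k''\rangle$. Let $\Pi_f$ be the projection on the span of $f$. From (7), and from (15) if the leaf is regular,

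$$\|\Pi_f(k+\operatorname{Re}\chi)-k''\|=O(\varepsilon(\sqrt{\mathcal E}+R)). \tag{23}$$

Here $k$ is the center used in (5), which is zero if the leaf is not regular. In that case, since $\Pi e$ has been read, (14) and (23) give

$$|y_e-\langle e,k''\rangle|=O(\varepsilon(\sqrt{\mathcal E}+R)).$$

But $|y_e-w|\le\varepsilon\sqrt\ell$ and $|\langle e,k''\rangle-w|>R^{-1/2}$. So $\sqrt{\mathcal E}$ is at least of order $R^{3/2}$, and again $\mathcal E\ge K_0^2R^2/4$.

By (11) and the choice of $K_0$, every leaf that is not regular gives

$$|Y_w|\le\exp\{-R^2/(2a_*)+o(R^2)\}.$$

*Regular leaves.* Here $\|k\|\le K_0R$ and $\|h\|\le K_0R/a_*$. On the support of $F$,

$$\hat h\cdot y_f=\langle h,k''\rangle+o(1)\ge\langle h,k\rangle-C\delta R^2.$$

Thus $F(y_f)\le\exp\{-\langle h,k\rangle/2+C\delta R^2\}$. In view of (11), the first bound in (16) will follow once we show that the first covering set $B$ satisfies

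$$C_0\int_B|k|^2\le\theta\mathcal E/4+o(R^2). \tag{24}$$

This is immediate if $\mathcal E>R^{2+\gamma/2}$, so suppose the opposite. Let $\psi$ be the component of $\Pi\operatorname{Re}\chi$ orthogonal to $\mathcal V$. We have $k\in\mathcal V$, and the projection of $k''$ on $\mathcal V$ is $k'$. By (14) and (23), uniformly in $z$,

$$x_0(z)+\langle G_z,k+\operatorname{Re}\chi\rangle=\hat x_0(z)+\langle\hat G_z,k'\rangle+\langle\hat G_z,\psi\rangle+o(1). \tag{25}$$

We approximate $\psi$ by the perceptron argument [17]. Start from $\psi'=0$. While some $\mathsf g\in\mathcal G$ has $\langle\mathsf g,\psi-\psi'\rangle>\beta$, add $\beta\varrho^{-2}\mathsf g$ to $\psi'$. As $\|\mathsf g\|\le\varrho$, each addition lowers $\|\psi-\psi'\|^2$ by at least $\beta^2/\varrho^2$. The number of additions is therefore at most

$$R^{2+\gamma/2}\varrho^2/\beta^2=O(R^{2-5\gamma/4})\le R^{2-\gamma}.$$

At the end $\|\psi'\|\le2\|\psi\|\le2R^{1+\gamma/4}$, so $B(\psi')$ is in the list. Outside this set, $|\langle\hat G_z,\psi\rangle|\le(1+\sqrt d)\beta=o(1)$. By (25) and the definition of $\bar a$, it covers the configuration.

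The first covering entry is therefore of the form $B(\psi'')$. The stopping rule in step 3 and Chebyshev's inequality give

$$\int_{B(\psi'')}|k|^2\le\beta^{-2}R^{-\gamma}\|\psi''\|^2\le4R^{2-\gamma/4}.$$

This proves (24).

*The lower bounds.* On a regular leaf, $k$, $k'$ and $k''$ have the same inner products with $e$, because they are step functions and $\Pi e$ was read in step 1. It follows that $\langle h,k\rangle\ge\|k\|^2\ge(|w|-1)_+^2$. Since also $R^2/a_*\ge|w|^2$, the last bound in (16) holds.

On the same leaf put $k^\circ=k'+(w-\langle e,k'\rangle)\cdot e$. Then $\langle e,k^\circ\rangle=w$ and $\|k^\circ-k\|\le\delta R+1$. Uniformly in $z$,

$$a(x_0(z)+\langle G_z,k^\circ\rangle)=\bar a(z)+o(1).$$

Hence $J(k^\circ)\le\langle h,k\rangle/2+C\delta R^2$. Applying (13) with $\eta=\delta$ gives

$$p(w)\ge\exp\{-\langle h,k\rangle/2-C\delta R^2\}.$$

Applying (13) to $w\cdot e$ instead gives $p(w)\ge\exp\{-R^2/(2a_*)-C\delta R^2\}$. Together these prove the second bound in (16). □

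## REFERENCES

[1] ANZELETTI, L., GERENCSÉR, M. and KREMP, H. (2026). Overcoming the spatial order barrier for nonlinear SPDEs with additive space-time white noise. arXiv:2608.28727.

[2] BALLY, V. and KOHATSU-HIGA, A. (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* **25** 3095–3138.

[3] BESKOS, A., PAPASPILIOPOULOS, O. and ROBERTS, G. O. (2008). A factorisation of diffusion measure and finite sample path constructions. *Methodol. Comput. Appl. Probab.* **10** 85–104.

[4] BESKOS, A. and ROBERTS, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Probab.* **15** 2422–2444.

[5] BLANC, P., DONIER, J. and BOUCHAUD, J.-P. (2017). Quadratic Hawkes processes for financial prices. *Quant. Finance* **17** 171–188.

[6] BLANCHET, J., JIN, J. and LIU, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

[7] BLANCHET, J. and ZHANG, F. (2020). Exact simulation for multivariate Itô diffusions. *Adv. in Appl. Probab.* **52** 1003–1034.

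[8] FRIEZE, A. and KANNAN, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

[9] GYÖNGY, I. (1999). Lattice approximations for stochastic quasi-linear parabolic partial differential equations driven by space-time white noise II. *Potential Anal.* **11** 1–37.

[10] HEFTER, M., JENTZEN, A. and KURNIAWAN, R. (2016). Weak convergence rates for numerical approximations of stochastic partial differential equations with nonlinear diffusion coefficients in UMD Banach spaces. arXiv:1612.03209.

[11] HENRY-LABORDÈRE, P., TAN, X. and TOUZI, N. (2017). Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.* **27** 3305–3341.

[12] HUBER, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* **25** 577–591.

[13] JACOB, P. E. and THIERY, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* **43** 769–784.

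[14] KOHATSU-HIGA, A. (2003). Lower bounds for densities of uniformly elliptic random variables on Wiener space. *Probab. Theory Related Fields* **126** 421–457.

[15] ŁATUSZYŃSKI, K., KOSMIDIS, I., PAPASPILIOPOULOS, O. and ROBERTS, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures Algorithms* **38** 441–452.

[16] LE JAN, Y. and SZNITMAN, A.-S. (1997). Stochastic cascades and 3-dimensional Navier–Stokes equations. *Probab. Theory Related Fields* **109** 343–366.

[17] NOVIKOFF, A. B. J. (1962). On convergence proofs on perceptrons. In *Proc. Sympos. Math. Theory of Automata* 615–622. Polytechnic Institute of Brooklyn.

[18] SRINIVAS, N., KRAUSE, A., KAKADE, S. M. and SEEGER, M. W. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inform. Theory* **58** 3250–3265.

[19] ULANDER, J. (2024). Boundary-preserving weak approximation for some semilinear stochastic partial differential equations. arXiv:2412.10800.

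[20] VIENS, F. and ZHANG, J. (2019). A martingale approach for fractional Brownian motions and related path dependent PDEs. *Ann. Appl. Probab.* **29** 3489–3540.

[21] WALSH, J. B. (1986). An introduction to stochastic partial differential equations. *Lecture Notes in Math.* **1180** 265–439. Springer, Berlin.
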